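\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{remm}{Remark}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Gaussian approximation in the frequency domain for randomly sampled long memory processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A continuous-time Gaussian process with long memory is recorded at $n$ unobserved renewal times. The recorded series is not Gaussian. We show that the total variation distance between its first $m$ discrete Fourier transforms and the set of centred Gaussian vectors is of exact order $\min(1,m^{3/2}/n)$. The weighted $\chi^2$ approximation of the periodogram was known in distribution, for finitely many frequencies and Poisson sampling. We obtain it in total variation, jointly for $m=o(n^{2/3})$ frequencies, and for a wide class of sampling laws. As an application, we prove that the local Whittle estimator of the memory parameter is asymptotically normal, with an explicit bias.
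\end{abstract}

\section{Introduction}

Many series in finance, physiology and climatology are readings of a continuous signal taken at irregular dates. When the dates are available they can be used in the analysis (see e.g. \citet{BB}). When they are not, one has to treat the readings as an ordinary time series, and it is natural to ask how much of the usual spectral theory remains valid.

For long memory signals and renewal sampling, \citet{PV} and \citet{PRV} showed that sampling intervals with a finite mean preserve the memory parameter. The second paper also shows that a Gaussian signal does not give a Gaussian series. Limit laws for partial sums, including heavy-tailed intervals and non-Gaussian signals, are given by \citet{OP25,OP26}.

The work closest to ours is \citet{OPR}. For a Gaussian signal and Poisson sampling, their Theorem 1 states that a fixed number of normalized periodogram ordinates converge in distribution to the weighted $\chi^2$ vector of \citet{HB}. They prove it by showing that the corresponding Fourier transforms have a Gaussian limit. Estimators of the memory parameter use a growing number of frequencies, so this theorem does not apply to them. By a separate argument, the same authors obtain the consistency of the local Whittle estimator, but not its limit law.

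In this paper we determine how many of the lowest Fourier transforms are jointly close to Gaussian. With $n$ observations, the first $m$ transforms are at total variation distance of exact order $\min(1,m^{3/2}/n)$ from the centred Gaussian laws. The approximation of \citet{OPR} holds for them in total variation if and only if $m=o(n^{2/3})$. For every memory parameter $d\in(0,1/2)$, this range contains the bandwidth $n^{4d/(1+4d)}$ that balances the bias and the standard deviation of the local Whittle estimator.

Given the dates, the Fourier transforms are Gaussian with a random covariance matrix. Total variation bounds for such vectors are available in fixed dimension (see \citet{CP} and the references there). They involve the Hilbert--Schmidt norm of the fluctuation of that matrix, which in our problem is not small once $m$ exceeds $\sqrt n$. We use instead the second moment method of minimax testing \citep{IS}, with a determinant identity familiar from covariance testing \citep{CM,DK}. We combine it with a martingale decomposition along the sampling intervals.

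The observations are
\[
Y_k=X_{T_k},\qquad T_k=\Delta_1+\dots+\Delta_k,\qquad k=1,\dots,n,
\]
and the following assumptions hold throughout.
\begin{itemize}
\item[$A_X$:] $X$ is a measurable, centred, stationary Gaussian process with covariance $\sigma_X(t)=\int_\R e^{i\lambda t}f_X(\lambda)d\lambda$, where
\[
f_X(\lambda)=c_X|\lambda|^{-2d}+g(\lambda),\qquad c_X>0,\quad 0<d<1/2.
\]
Here $g(0)=0$, and the variation of $g$ on $[0,x]$ is at most $C(x\wedge1)^{1-2d}$ for all $x>0$.
\item[$A_T$:] The $\Delta_k\ge0$ are i.i.d. and independent of $X$, $\E\Delta_1^4<\infty$, and $\Psi(\lambda)=\E e^{i\lambda\Delta_1}$ satisfies Cram\'er's condition $\limsup_{|\lambda|\to\infty}|\Psi(\lambda)|<1$.
\end{itemize}
These assumptions are weaker than those of Theorem 1 of \citet{OPR}. Any law on $\R^+$ with a density and four moments satisfies $A_T$. Their condition $H_f$ is the case $g(\lambda)=-c_X|\lambda|^{-2d}h(|\lambda|)$, where $h$ increases from $h(0)=0$ to $1$ and is differentiable at $0$. The variation of this $g$ on $[x,2x]$ is at most $Cx^{-2d}(x\wedge1)$, and summing over dyadic intervals gives $A_X$.

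The letters $c,C$ denote positive constants that depend only on $f_X$ and the law of $\Delta_1$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{L^q}$ for norms of functions and random variables. For a matrix, $\|\cdot\|_q$ is the $\ell^q$ norm of its singular values. Symmetric matrices are ordered as quadratic forms.

Section \ref{sec:spec} gives the second-order properties that we need. The main theorem is in Section \ref{sec:per}, and Section \ref{sec:inf} applies it to the estimation of $d$. Three lemmas are proved in the Appendix.

\section{Spectral density and covariances of the sampled process}\label{sec:spec}

Put $\mu=\E\Delta_1$ and $\varphi(\theta)=\E e^{-\theta\Delta_1}$. Taylor's formula and Cram\'er's condition give
\begin{equation}\label{psi}
|\Psi(\lambda)|\le e^{-c(\lambda^2\wedge1)},\quad
1-|\Psi(\lambda)|^2\le C(\lambda^2\wedge1),\quad
|1-\Psi(\lambda)|\ge c(|\lambda|\wedge1).
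\end{equation}
By convexity, $\varphi(\theta)\le e^{-c\theta}$ on $[0,4]$. Proposition 1 of \citet{OPR}, valid for any spectral density and any nondegenerate sampling law, states that the covariance $\sigma_Y(h)=\E\sigma_X(T_h)$ has spectral density
\begin{equation}\label{fY}
f_Y(x)=\frac1{2\pi}\int_\R p(x,\Psi(\lambda))f_X(\lambda)d\lambda,\qquad
p(x,z)=\frac{1-|z|^2}{|e^{ix}-z|^2}.
\end{equation}

We represent the pole of $f_X$ by a mixture of Ornstein--Uhlenbeck spectra, a classical way of producing long memory (see e.g. \citet{BN}). Let $c_0=2c_X\sin(\pi d)$ and
\[
\rho(d\theta)=c_0\theta^{-2d}\one_{(0,1)}(\theta)d\theta+\frac{c_0}{2d}\delta_1(d\theta),\qquad
\sigma_0(t)=\int e^{-\theta|t|}\rho(d\theta).
\]
The spectral density of $\sigma_0$ is
\begin{equation}\label{f0}
f_0(\lambda)=\int\frac{\theta\,\rho(d\theta)}{\pi(\theta^2+\lambda^2)}
=c_X|\lambda|^{-2d}-\frac{c_0}\pi\left[\int_1^\infty\frac{\theta^{1-2d}d\theta}{\theta^2+\lambda^2}-\frac1{2d(1+\lambda^2)}\right].
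\end{equation}
The bracket is smooth, has bounded variation and is $O(\lambda^2)$ at zero. So $f_1=f_X-f_0$ is integrable and satisfies the conditions imposed on $g$ in $A_X$. In particular $\sigma_1=\sigma_X-\sigma_0$ satisfies $|\sigma_1(t)|\le C/(1+|t|)$.

The next proposition shows that, near frequency zero, sampling rescales the pole and adds a white noise. For Poisson sampling with rate one, $b=\sigma_X(0)/(2\pi)$, and the expansion with remainder $o(1)$ is Proposition 2 of \citet{OPR}.

\begin{prop}\label{prop:spec}
On $0<|x|\le\pi$, the function $f_Y$ is continuous, $c\le|x|^{2d}f_Y(x)\le C$, and
\begin{equation}\label{exp}
f_Y(x)=c_Y|x|^{-2d}+b+O(|x|^{1-2d}),
\end{equation}
where $c_Y=c_X\mu^{2d-1}$ and $b=\frac1{2\pi}\int_\R p(0,\Psi(\lambda))f_X(\lambda)d\lambda\in(0,\infty)$.
\end{prop}

\begin{proof}
By \eqref{psi}, $0<p(0,\Psi(\lambda))\le C$ for $\lambda\neq0$, so $0<b<\infty$. If $x$ stays away from $0$, then $|e^{ix}-\Psi(\lambda)|$ is bounded below uniformly in $\lambda$. Hence $f_Y$ is bounded and continuous there. Also $f_Y\ge c$, since $p(x,z)\ge(1-|z|^2)/4$. It remains to prove \eqref{exp} for small $x$. We treat $f_0$ and $f_1$ separately in \eqref{fY}.

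Sampling turns the covariance $e^{-\theta|t|}$ into $\varphi(\theta)^{|h|}$, so $f_0$ contributes $\frac1{2\pi}\int p(x,\varphi(\theta))\rho(d\theta)$. With $y=2\sin(x/2)$ we have $p(x,\varphi)=a_1/(a_2+y^2)$, where
\[
a_1=\frac{1-\varphi^2}\varphi=2\mu\theta(1+O(\theta)),\qquad
a_2=\frac{(1-\varphi)^2}\varphi=\mu^2\theta^2(1+O(\theta)),
\]
and $a_2\ge c\theta^2$. Therefore
\[
q(\theta,y)=\frac{a_1}{a_2+y^2}-\frac{2\mu\theta}{\mu^2\theta^2+y^2}
\]
is bounded, and its derivative with respect to $y^2$ is $O(\theta^{-2})$. Thus $|q(\theta,y)-q(\theta,0)|\le C(1\wedge y^2\theta^{-2})$, and the contribution of $f_0$ is
\[
\mu^{-1}f_0(y/\mu)+\frac1{2\pi}\int q(\theta,0)\rho(d\theta)+O(|x|^{1-2d}).
\]
By \eqref{f0}, the first term is $c_Y|x|^{-2d}+O(|x|^{2-2d})$.

To identify the second term, note that
\[
q(z,0)=\frac{1+\varphi(z)}{1-\varphi(z)}-\frac2{\mu z}
\]
is analytic on $\Re z>0$. It is bounded near $0$ because $\varphi(z)=1-\mu z+O(|z|^2)$. It is also bounded elsewhere. Indeed, $|\varphi(z)|$ is at most the Poisson integral of $|\Psi|$, and the Poisson kernel at $z$ gives mass at least $1/4$ to $\{|\lambda|\ge|z|\}$. The real part of $q(z,0)$ at $z=-i\lambda\ne0$ is $p(0,\Psi(\lambda))$. The Poisson formula for the half-plane then gives
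\[
\int q(\theta,0)\rho(d\theta)=\int_\R p(0,\Psi(\lambda))f_0(\lambda)d\lambda.
\]

We turn to $f_1$. If $K$ is a large constant and $|\lambda|\ge K|x|$, then \eqref{psi} gives $|p(x,\Psi)-p(0,\Psi)|\le C|x|/(|\lambda|\wedge1)$. The integral of this bound against $|f_1|$ is $O(|x|)$. If $|\lambda|<K|x|$, then $|f_1(\lambda)|\le C|x|^{1-2d}$. In this range we take $u=\arg\Psi(\lambda)$ as a new variable, whose derivative at $0$ is $\mu>0$. We have
\[
|e^{ix}-\Psi|^2=(1-|\Psi|)^2+4|\Psi|\sin^2\frac{x-u}2\ge c\big(u^4+(x-u)^2\big).
\]
Splitting the integral at $|u|=|x|/2$, we get
\[
\int_{|\lambda|<K|x|}p(x,\Psi(\lambda))d\lambda\le C\int_{|u|\le C|x|}\frac{u^2\,du}{u^4+(x-u)^2}\le C.
\]
Hence $\int p(x,\Psi)f_1=\int p(0,\Psi)f_1+O(|x|^{1-2d})$, and \eqref{exp} follows.
\end{proof}

We now measure the influence of one sampling interval on the conditional covariances. Extend $(\Delta_t)$ and $(T_t)$ to $t\in\mathbb Z$, and let $\F_t=\sigma(\Delta_s,\,s\le t)$. For $r<t\le s$ put
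\[
D_t(r,s)=\E[\sigma_X(T_s-T_r)\mid\F_t]-\E[\sigma_X(T_s-T_r)\mid\F_{t-1}],
\]
so that
\begin{equation}\label{mart}
\sigma_X(T_s-T_r)-\sigma_Y(s-r)=\sum_{t=r+1}^sD_t(r,s).
\end{equation}
We write $D_t=D^0_t+D^1_t$ according to $\sigma_X=\sigma_0+\sigma_1$.

\begin{Lem}\label{lem:D}
Let $\ell=t-r\ge1$ and $k=s-t+1\ge1$.
\begin{itemize}
\item[(a)] $D_t^0(r,s)=\sum_{\ell'\ge\ell}\sum_{k'\ge k}\xi_t^{\ell',k'}$, where each $(\xi_t^{\ell,k})_t$ is a martingale difference sequence and $\|\xi_t^{\ell,k}\|_{L^4}\le C(\ell+k)^{2d-4}$.
\item[(b)] $\|D_t^1(r,s)\|_{L^4}\le Ck^{d-1}/(\ell+k)$.
\item[(c)] Put $\dot\sigma(h)=-\int\theta\varphi(\theta)^{h-1}\rho(d\theta)$. Then
\[
\|D_t(r,s)-\dot\sigma(s-r)(\Delta_t-\mu)\|_{L^2}\le C\ell^{-1}k^{d-1}.
\]
Moreover, as $h\to\infty$,
\begin{equation}\label{scale}
\sigma_Y(h)\sim c_0\Gamma(1-2d)(\mu h)^{2d-1},\qquad h\dot\sigma(h)\sim\frac{2d-1}\mu\,\sigma_Y(h).
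\end{equation}
\end{itemize}
\end{Lem}

\begin{proof}
Let $U=T_{t-1}-T_{t-\ell}$, a sum of $\ell-1$ intervals. By independence,
\begin{equation}\label{D0}
D_t^0(r,s)=\int e^{-\theta U}(e^{-\theta\Delta_t}-\varphi)\varphi^{k-1}\rho(d\theta).
\end{equation}

(a) The identity follows by telescoping, with
\[
\xi_t^{\ell,k}=\int e^{-\theta U}(1-e^{-\theta\Delta_{t-\ell}})(e^{-\theta\Delta_t}-\varphi)\varphi^{k-1}(1-\varphi)\rho(d\theta).
\]
The three random factors are independent, and the third is centred given $\F_{t-1}$. The $L^4$ norm of the integrand is at most $C\theta^3e^{-c\theta(\ell+k)}$. Integrating gives the bound.

(b) Put $\Psi_0(\lambda)=e^{-i\mu\lambda}\Psi(\lambda)$ and $\Phi=(e^{i\lambda\Delta_t}-\Psi)\Psi_0^{k-1}f_1$. Then
\[
D_t^1(r,s)=\int_\R e^{i\lambda(U+(k-1)\mu)}\Phi(\lambda)d\lambda.
\]
The first factor of $\Phi$ vanishes at $0$ and has derivative bounded by $\Delta_t+\mu$. Also $|\Psi_0'(\lambda)|\le C(|\lambda|\wedge1)$. So the variation of $\Phi$ on $[-1,1]$ is at most
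\[
C(1+\Delta_t)\left[\int_0^1(1+k\lambda^2)e^{-ck\lambda^2}\lambda^{1-2d}d\lambda+\int_0^1\lambda e^{-ck\lambda^2}|df_1(\lambda)|\right].
\]
Both integrals are $O(k^{d-1})$. Outside $[-1,1]$ we have $|\Psi_0|\le e^{-c}$, and $f_1$ is integrable with bounded variation. Hence both the $L^1$ norm and the variation of $\Phi$ on $\R$ are at most $C(1+\Delta_t)k^{d-1}$. An integration by parts gives
\[
|D_t^1(r,s)|\le C(1+\Delta_t)\frac{k^{d-1}}{k+U}.
\]
For small $a>0$, $\PP(U\le a\ell)\le e^{a\ell}\varphi(1)^{\ell-1}\le Ce^{-c\ell}$. Thus $\|(k+U)^{-1}\|_{L^4}\le C/(k+\ell)$, which proves (b).

(c) We have $\|e^{-\theta\Delta_t}-\varphi+\theta(\Delta_t-\mu)\|_{L^2}\le C\theta^2$ and
\[
\var(e^{-\theta U})=\varphi(2\theta)^{\ell-1}-\varphi(\theta)^{2\ell-2}\le C\ell\theta^2e^{-c\ell\theta}.
\]
Replace the two random factors in \eqref{D0} by $\varphi^{\ell-1}$ and $-\theta(\Delta_t-\mu)$. The error in $L^2$ is at most
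\[
C\sqrt\ell\int\theta^2e^{-c\theta(\ell+k)}\rho(d\theta)\le C(\ell+k)^{2d-5/2}\le C\ell^{-1}k^{d-1}.
\]
Together with (b), this proves the inequality. Finally, $\E|\sigma_1(T_h)|\le C/h$, so $\sigma_Y(h)=\int\varphi^hd\rho+O(1/h)$. The substitution $\theta=u/h$ and dominated convergence give \eqref{scale}.
\end{proof}

\section{Asymptotic theory for a growing number of frequencies}\label{sec:per}

Let $\lambda_j=2\pi j/n$, and define the periodogram and the normalized Fourier transform by
\[
I_n(\lambda_j)=\frac1{2\pi n}\Big|\sum_{r=1}^nY_re^{ir\lambda_j}\Big|^2,\qquad
w_j=\frac1{\sqrt{2\pi nf_Y(\lambda_j)}}\sum_{r=1}^nY_re^{ir\lambda_j}.
\]
Let $\mathcal B$ be a standard complex Gaussian white noise on $\R$ with $\mathcal B(-dx)=\overline{\mathcal B(dx)}$, and put
\[
\zeta_j=\int_\R K_j(x)\Big|\frac x{\lambda_j}\Big|^{-d}\mathcal B(dx),\qquad
K_j(x)=\frac1{\sqrt{2\pi n}}\int_0^ne^{it(\lambda_j-x)}dt.
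\]
The law of this Gaussian sequence depends only on $d$. Indeed, with $\zeta_{-j}=\bar\zeta_j$,
\[
\E\zeta_j\bar\zeta_k=\frac{2|jk|^d}\pi\int_\R\frac{\sin^2(u/2)}{(u-2\pi j)(u-2\pi k)}\Big|\frac u{2\pi}\Big|^{-2d}du.
\]
In the notation of Theorem 1 of \citet{OPR}, $\zeta_j=\sqrt{L_j(d)}\,(Z_1(j)+iZ_2(j))$, so the $|\zeta_j|^2$ are the weighted $\chi^2$ limits of that theorem. Under $x=\lambda_ju$, the probability measure $|K_j(x)|^2dx$ becomes $k_j(u)du$, where
\begin{equation}\label{fejer}
k_j(u)=\frac{\sin^2(\pi ju)}{\pi^2j(u-1)^2}\le j\wedge\frac1{j(u-1)^2}.
\end{equation}
It follows that
\begin{equation}\label{Lj}
\E|\zeta_j|^2=1+\int_\R(|u|^{-2d}-1)k_j(u)du=1+O\big(j^{-1}\log(2j)\big).
\end{equation}

We regard $w=(w_j)_{1\le j\le m}$ and $\zeta=(\zeta_j)_{1\le j\le m}$ as vectors of $\R^{2m}$. Let $\tilde w$ be the centred Gaussian vector with the same covariance as $w$, and let $\TV$ be the total variation distance between laws.

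\begin{thm}\label{thm:main}
Assume $A_X$ and $A_T$. There are constants $c,C,n_0$ such that the following holds for $n\ge n_0$ and $1\le m<n/2$.
\begin{itemize}
\item[(i)] We have
\[
\TV(w,\tilde w)\le C\frac{m^{3/2}}n,\qquad
\TV(w,\zeta)\le C\left(\frac{m^{3/2}}n+\Big(\frac mn\Big)^{2d}\right).
\]
In particular, if $m=o(n^{2/3})$, then
\[
\TV\left(\Big(\frac{I_n(\lambda_j)}{f_Y(\lambda_j)}\Big)_{j\le m},\ \big(|\zeta_j|^2\big)_{j\le m}\right)\to0.
\]
\item[(ii)] Every centred Gaussian vector $V$ of $\R^{2m}$ satisfies
\[
\TV(w,V)\ge c\min\Big(1,\frac{m^{3/2}}n\Big).
\]
\item[(iii)] If $m/n^{2/3}\to\infty$, then $\TV(w,\tilde w)\to1$ and $\TV(w,\zeta)\to1$.
\end{itemize}
\end{thm}

\begin{remm}
Parts (ii) and (iii) use the phases of the Fourier transforms. We do not claim that $n^{2/3}$ is the threshold for the periodogram alone, nor that four moments are necessary in $A_T$.
\end{remm}

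We prepare the proof with some notation and four lemmas, in which $m\le n^{3/4}$ and $n$ is large. Put
\[
N=n/m\ge n^{1/4},\qquad \eps=m^{3/2}/n,\qquad\text{so that}\quad \eps^2=n/N^3=m/N^2.
\]
For a symmetric matrix $B\ge-I$, let $Q_B=\mathcal N(0,I+B)$ and $Q=Q_0$. Theorem 1.1 of \citet{DMR} states that
\begin{equation}\label{dmr}
\tfrac1{100}\min(1,\|B\|_2)\le\TV(Q_B,Q)\le\tfrac32\|B\|_2,
\end{equation}
the case where $I+B$ is singular being trivial. For $\|B\|_\infty,\|B'\|_\infty\le1/2$, the densities $\LL_B=dQ_B/dQ$ satisfy, by a Gaussian integration,
\begin{equation}\label{det}
\int\LL_B\LL_{B'}\,dQ=\det(I-BB')^{-1/2}.
\end{equation}
Finally, if $V,V'$ are centred vectors with $\cov(V)=I$ and $\E|V'-V|^2=a^2$, Bessel's inequality gives $\|\E V(V'-V)^\top\|_2\le a$. Hence
\begin{equation}\label{couple}
\|\cov(V')-I\|_2\le2a+a^2.
\end{equation}

The first lemma concerns general Gaussian mixtures. Its constant does not depend on the dimension.

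\begin{Lem}\label{lem:mix}
Let $M=\sum_\alpha\sum_{t=1}^n\xi_t^\alpha\big(u_t^\alpha v_t^{\alpha\top}+v_t^\alpha u_t^{\alpha\top}\big)$, where $\alpha$ runs over a countable set. Assume that $(\xi_t^\alpha)_t$ are $(\F_t)$-martingale differences with $\|\xi_t^\alpha\|_{L^4}\le\gamma_\alpha$. Assume that the vectors $u_t^\alpha,v_t^\alpha$ are deterministic, have norm at most $1$, and satisfy
\[
\sum_t\big(u_t^\alpha u_t^{\alpha\top}+v_t^\alpha v_t^{\alpha\top}\big)\le\beta_\alpha I,\qquad\beta_\alpha\ge1.
\]
Let $\kappa=\sum_\alpha\gamma_\alpha(n\beta_\alpha)^{1/4}<\infty$. Then there is an event $G\in\F_n$, on which $\|M\|_4\le1/2$, such that $\bar\LL=\E[\one_G\LL_M]$ satisfies
\[
\E\|M\|_4^4+\PP(G^c)+\int(\bar\LL-1)^2dQ\le C\kappa^4.
\]
\end{Lem}

Let $Y=(Y_1,\dots,Y_n)^\top$, $\Sigma_T=(\sigma_X(T_s-T_r))_{r,s\le n}$ and $\Sigma=\E\Sigma_T$. Let $F$ be the $2m\times n$ matrix with orthonormal rows $\sqrt{2/n}\,(\cos r\lambda_j)_r$ and $\sqrt{2/n}\,(\sin r\lambda_j)_r$, $j\le m$. Let $\Lambda$ be the diagonal matrix with the corresponding entries $\lambda_j^{-2d}$, and let $A=F\Sigma F^\top$. The next lemma shows that $A$ is invertible. We put
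\[
H=A^{-1/2}F,\qquad W=HY=\mathcal Jw,\qquad \mathcal J=A^{-1/2}\operatorname{diag}\big(4\pi f_Y(\lambda_j)\big)^{1/2}.
\]
Then $\mathcal J\tilde w$ has law $Q$.

\begin{Lem}\label{lem:gauss}
We have $A\ge c\Lambda$. Moreover $\mathcal J\zeta$ has law $Q_{B_\zeta}$ with $\|B_\zeta\|_2\le C(\delta+\delta^2)$, where $\delta=\eps+N^{-2d}$.
\end{Lem}

Lemmas \ref{lem:mix} and \ref{lem:gauss} are proved in the Appendix. The exponent $2/3$ comes from the following decomposition.

\begin{Lem}\label{lem:dec}
We have $H\Sigma_TH^\top=I+M+R$, where $M$ is as in Lemma \ref{lem:mix} with $\kappa^2\le C\eps$, and $\E\|R\|_2^2\le C\eps^2N^{-d}$.
\end{Lem}

\begin{proof}
By Lemma \ref{lem:gauss}, $H=O\Lambda^{-1/2}F$ with $\|O\|_\infty\le C$. For $J\subset\mathbb Z$, let $\one_J\in\R^n$ be the indicator of $J\cap[1,n]$. Put $\bar\ell=\max(\ell,N)$ and $\omega_\ell=C_1\ell\,\bar\ell^{-1/2-d}$, with $C_1$ large. We claim that, for every interval $J$ of $\ell$ integers,
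\begin{equation}\label{frame}
|H\one_J|\le\omega_\ell,\qquad\sum_{t\in\mathbb Z}(H\one_{J+t})(H\one_{J+t})^\top\le C\bar\ell\,\omega_\ell^2I.
\end{equation}
Indeed,
\[
|H\one_J|^2\le\frac Cn\sum_{j\le m}\lambda_j^{2d}\min(\ell,1/\lambda_j)^2.
\]
This is at most $C\ell^2N^{-1-2d}$, and also at most $C\int_0^\infty\min(\ell,1/x)^{2-2d}dx=C\ell^{1-2d}$. The first inequality follows. At most $2\ell$ translates of $J$ meet $[1,n]$ without being contained in it, and they contribute at most $2\ell\omega_\ell^2I$. The remaining translates that meet $[1,n]$ are among the $n$ cyclic intervals $J'$ of length $\ell$. The matrix $\sum_{J'}\one_{J'}\one_{J'}^\top$ is circulant. The rows of $F$ are eigenvectors of it, with eigenvalues at most $\min(\ell,\pi/\lambda_j)^2$. Since $\lambda_j^{2d}\min(\ell,\pi/\lambda_j)^2\le C\ell^2\bar\ell^{-2d}$ for $j\le m$, the claim is proved.

We now insert \eqref{mart} into $H(\Sigma_T-\Sigma)H^\top$. The matrix $\Sigma_T-\Sigma$ is symmetric with zero diagonal. By Lemma \ref{lem:D}(a), the contribution of $D^0$ to its upper triangle is
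\[
\sum_{\ell,k\ge1}\sum_{t=1}^n\xi_t^{\ell,k}\,\one_{[t-\ell,t-1]}\one_{[t,t+k-1]}^\top.
\]
By \eqref{frame}, this produces terms of the form required in Lemma \ref{lem:mix}, with $\alpha=(\ell,k)$,
\[
\gamma_\alpha=C(\ell+k)^{2d-4}\omega_\ell\omega_k,\qquad\beta_\alpha=C(\bar\ell+\bar k).
\]
The sequence $\omega_\ell$ is increasing, and by symmetry we may sum over $\ell\le k$. These terms contribute to $\kappa$ at most
\[
Cn^{1/4}\sum_{k\ge1}k^{2d-3}\omega_k^2\bar k^{1/4}\le Cn^{1/4}\sum_{k\ge1}k^{2d-1}\bar k^{-3/4-2d}\le Cn^{1/4}N^{-3/4}=C\sqrt\eps.
\]

The contribution of $D^1$ to the upper triangle is
\[
\sum_{\ell,k\le n}\sum_{t=1}^nD_t^1(t-\ell,t+k-1)\,\one_{\{t-\ell\}}\one_{\{t+k-1\}}^\top.
\]
We include in $M$ the terms with $k\le N^{3/2}$. By Lemma \ref{lem:D}(b) and \eqref{frame} for intervals of length one, they add to $\kappa$ at most
\[
C(nN)^{1/4}N^{-1-2d}\sum_{\ell\le n}\sum_{k\le N^{3/2}}\frac{k^{d-1}}{\ell+k}\le C\sqrt\eps\,N^{-d/2}\log n\le C\sqrt\eps.
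\]
The other terms form $R$. Martingale differences are orthogonal and $\|H\|_\infty\le CN^{-d}$, so
\[
\E\|R\|_2^2\le CN^{-4d}\,n\sum_{k>N^{3/2}}\sum_{\ell\ge1}\frac{k^{2d-2}}{(\ell+k)^2}\le CnN^{-3-d}=C\eps^2N^{-d}.\qedhere
\]
\end{proof}

The last lemma, also proved in the Appendix, says that the conditional variance does fluctuate. The fluctuation is of order $N^{-1/2}$ in $m$ directions, each localized on about $N$ consecutive observations.

\begin{Lem}\label{lem:test}
There are deterministic unit vectors $z_1,\dots,z_m\in\R^{2m}$ with $\sum_\nu z_\nu z_\nu^\top\le CI$ such that $S(B)=\sum_\nu(z_\nu^\top Bz_\nu)^2$ satisfies
\[
\PP\Big(\min\big(S(M),S(M+R)\big)\ge c\,\frac mN\Big)\ge\frac m{m+C}-CN^{-d}.
\]
\end{Lem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Total variation distances are unchanged by the invertible map $\mathcal J$, and they do not increase when coordinates are deleted.

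(i) We may assume $\eps\le1$. Given $\F_n$, the vector $W$ has law $Q_{M+R}$. On $G$ we have $I+M\ge I/2$, so \eqref{dmr} gives $\TV(Q_{M+R},Q_M)\le3\|R\|_2$. Hence the law $P_W$ of $W$ satisfies
\begin{equation}\label{trunc}
\int|dP_W-\bar\LL\,dQ|\le\PP(G^c)+6\,\E\|R\|_2\le C\eps(\eps+N^{-d/2}).
\end{equation}
By Lemmas \ref{lem:mix} and \ref{lem:dec}, $\|\bar\LL-1\|_{L^2(Q)}\le C\eps$. This proves the first bound. The second follows from Lemma \ref{lem:gauss} and \eqref{dmr}. The statement on the periodogram holds because $I_n(\lambda_j)/f_Y(\lambda_j)=|w_j|^2$.

For the lower bounds we use the kurtosis statistic
\[
Z(y)=\sum_{\nu=1}^m\big[(z_\nu^\top y)^4-6(z_\nu^\top y)^2+3\big],\qquad y\in\R^{2m}.
\]
Under $Q_B$, the variables $g_\nu=z_\nu^\top y$ have covariances $\Omega_{\nu\nu'}=z_\nu^\top(I+B)z_{\nu'}$ and variances $v_\nu=1+e_\nu$, where $e_\nu=z_\nu^\top Bz_\nu$. The $\nu$th term of $Z$ has the Hermite expansion
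\[
(g_\nu^4-6v_\nu g_\nu^2+3v_\nu^2)+6e_\nu(g_\nu^2-v_\nu)+3e_\nu^2.
\]
So the variance of $Z$ is $24\sum\Omega_{\nu\nu'}^4+72\tr[(\operatorname{diag}(e)\,\Omega)^2]$. The $\ell^4$ norm of the entries of a symmetric matrix is at most its norm $\|\cdot\|_4$. Thus $\|\operatorname{diag}(e)\|_4\le C\|B\|_4$, while $\|\Omega\|_4\le C(m^{1/4}+\|B\|_4)$. We obtain
\begin{equation}\label{Z}
\int Z\,dQ_B=3S(B)\le C\|B\|_2^2,\qquad\var_{Q_B}(Z)\le C(m+\|B\|_4^4).
\end{equation}

(ii) Suppose first that $\eps\le\eps_0$, a small constant. Let $Q_B$ be the law of $\mathcal JV$. Let $C_2$ be the constant in (i), put $K=100(C_2+1)$, and take $K\eps_0\le1/2$. If $\|B\|_2\ge K\eps$, then (i) and \eqref{dmr} give $\TV(w,V)\ge\eps$.

Otherwise put $\psi=\bar\LL-\LL_B$. By \eqref{det} with $B'=B$ and the proof of (i), $\|\psi\|_{L^2(Q)}\le C\eps$. If $\eps_0$ is small and $n$ is large, the event of Lemma \ref{lem:test} meets $G$ with probability at least $c$. Hence
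\[
\int Z\psi\,dQ=3\,\E[\one_GS(M)]-3S(B)\ge c\frac mN-C\frac m{N^2}\ge c\,\eps\sqrt m.
\]
On Gaussian polynomials of degree four, the $L^4$ and $L^2$ norms are equivalent with a universal constant \citep[Theorem 5.10]{J}. So $\|Z\|_{L^4(Q)}\le C\sqrt m$ by \eqref{Z}. H\"older's inequality
\[
\int Z\psi\,dQ\le\|Z\|_{L^4(Q)}\|\psi\|_{L^1(Q)}^{1/2}\|\psi\|_{L^2(Q)}^{1/2}
\]
now gives $\|\psi\|_{L^1(Q)}\ge c\eps$, with $c$ independent of $\eps_0$. After decreasing $\eps_0$ and increasing $n_0$, \eqref{trunc} yields $\TV(w,V)\ge c\eps$.

If $\eps>\eps_0$, we keep only the first $\lfloor(\eps_0n)^{2/3}\rfloor$ frequencies and apply the case just proved.

(iii) By deleting coordinates we may assume that $\eps\to\infty$ and $\eps\le\log n$. Then $\|B_\zeta\|_2=O(\log^2n)$, and \eqref{Z} shows that $Z/\sqrt m$ is bounded in probability under both $Q$ and $Q_{B_\zeta}$. On the other hand, Lemma \ref{lem:test} gives
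\[
\E[Z(W)\mid\F_n]=3S(M+R)\ge c\,\eps\sqrt m
\]
with probability tending to one. Since $\|M+R\|_4=O_P(\log n)$, we also have $\var(Z(W)\mid\F_n)=O_P(m)$. Thus $Z(W)/\sqrt m\to\infty$ in probability, and (iii) follows.
\end{proof}

\section{Inference on the memory parameter}\label{sec:inf}

A total variation bound applies to every function of the periodogram ordinates. Estimators based on $m=o(n^{2/3})$ frequencies can therefore be studied in a Gaussian model.

\subsection{Asymptotic normality of the local Whittle estimator}

The local Whittle estimator $\widehat d_n$ (see \citet{R}) minimizes over $\beta\in[-1/2,1/2]$ the contrast
\[
U_n(\beta)=\log\Big(\frac1m\sum_{j=1}^me^{2\beta\eta_j}I_n(\lambda_j)\Big),\qquad\eta_j=\log j-\frac1m\sum_{k=1}^m\log k.
\]

\begin{thm}\label{thm:lw}
Assume $A_X$ and $A_T$. If $m\to\infty$ and $\sqrt m\,\lambda_m^{2d}\to\tau\in[0,\infty)$, then
\[
\sqrt m\,(\widehat d_n-d)\xrightarrow{\mathcal D}\mathcal N\left(-\frac{\tau\,b\,d}{c_Y(1+2d)^2},\ \frac14\right).
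\]
\end{thm}

\begin{proof}
Since $d<1/2$, we have $m=O(n^{4d/(1+4d)})=o(n^{2/3})$. By Theorem \ref{thm:main}, with probability tending to one all the $I_n(\lambda_j)$, $j\le m$, are positive, and then $U_n$ is strictly convex. In that case, for fixed $t$ and large $m$, we have $\sqrt m(\widehat d_n-d)\le t$ if and only if $U_n'(d+t/\sqrt m)\ge0$. Theorem \ref{thm:main} gives
\begin{equation}\label{lw}
\PP\big(\sqrt m(\widehat d_n-d)\le t\big)=\PP\Big(\sum_{j\le m}q_j|\zeta_j|^2\ge0\Big)+o(1),
\end{equation}
where, by \eqref{exp},
\[
q_j=\eta_je^{2t\eta_j/\sqrt m}\,\frac{\lambda_j^{2d}f_Y(\lambda_j)}{c_Y}
=\eta_je^{2t\eta_j/\sqrt m}\Big(1+\frac b{c_Y}\lambda_j^{2d}+O(\lambda_j)\Big).
\]
We have $\sum\eta_j=0$, $\sum\eta_j^2\sim m$, $\max|\eta_j|\le\log m$, and
\[
\frac1m\sum_{j\le m}\eta_j(j/m)^{2d}\to\int_0^1(1+\log u)u^{2d}du=\frac{2d}{(1+2d)^2}.
\]
Since $\sqrt m\lambda_m\to0$, it follows that $\max|q_j|=O(\log m)$, $\sum q_j^2\sim m$, and
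\begin{equation}\label{drift}
\frac1{\sqrt m}\sum_{j\le m}q_j\to2t+\frac{2\tau bd}{c_Y(1+2d)^2}.
\end{equation}

The variables $\zeta_j^0=\int K_j\,d\mathcal B$ are i.i.d. standard complex Gaussian. By \eqref{fejer},
\[
\E|\zeta_j-\zeta_j^0|^2=\int_\R(|u|^{-d}-1)^2k_j(u)du\le C/j.
\]
So \eqref{couple} shows that $\sqrt2\,\zeta$ has covariance $I+B$ with $\|B\|_2=O(\log m)$. Let $D$ be the diagonal matrix containing each $q_j$ twice. The Gaussian quadratic form $\sum q_j|\zeta_j|^2$ has variance
\[
\tfrac12\tr\big[(D(I+B))^2\big]=\sum_{j\le m}q_j^2+O(\sqrt m\log^2m)\sim m.
\]
Its mean is $\sum q_j+O(\log^3m)$ by \eqref{Lj}. It is a weighted sum of independent $\chi^2_1$ variables with weights $O(\log^2m)$. By Lyapunov's theorem, $m^{-1/2}\sum q_j(|\zeta_j|^2-1)$ converges in law to $\mathcal N(0,1)$. The result follows from \eqref{lw} and \eqref{drift}.
\end{proof}

\begin{remm}
When $\tau=0$, the interval $\widehat d_n\pm0.98/\sqrt m$ has asymptotic level $95\%$, and computing it requires no knowledge of the sampling law. The negative bias for $\tau>0$ is of the kind known for a long memory signal observed with noise \citep{DH,Ar}.
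\end{remm}

\subsection{Reduction to a signal plus noise model}

Let $Y^*$ be the centred stationary Gaussian sequence with spectral density
\[
f^*(x)=c_Y|2\sin(x/2)|^{-2d}+b,
\]
and let $I_n^*$ be its periodogram. Thus $Y^*$ is a FARIMA$(0,d,0)$ sequence plus an independent white noise.

\begin{Cor}
Under $A_X$ and $A_T$, for $n\ge n_0$ and $1\le m<n/2$,
\[
\TV\Big(\big(I_n(\lambda_j)\big)_{j\le m},\big(I_n^*(\lambda_j)\big)_{j\le m}\Big)\le C\left(\frac{m^{3/2}}n+\Big(\frac mn\Big)^{2d}\right).
\]
\end{Cor}

\begin{proof}
We may assume $\eps\le1$. Define $w^*$ as $w$, with $Y^*$ in place of $Y$ and the same normalization. The coupling bound \eqref{L2} of the Appendix uses only the conclusions of Proposition \ref{prop:spec}, which also hold for $f^*$. Since $f^*(\lambda_j)/f_Y(\lambda_j)=1+O(\lambda_j)$ and $\sum_{j\le m}\lambda_j^2\le C\eps^2$, it gives a coupling with $\E|w^*-\tilde w|^2\le C\delta^2$. As $\|\mathcal J\|_\infty\le C$, \eqref{couple} and \eqref{dmr} give $\TV(w^*,\tilde w)\le C\delta$. We conclude by Theorem \ref{thm:main}(i).
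\end{proof}

\begin{remm}
Every convergence in distribution proved for a statistic of the first $o(n^{2/3})$ periodogram ordinates of $Y^*$ therefore holds for $Y$. In this range of bandwidths, this applies to log-periodogram regression \citep{DH} and to the noise-corrected Whittle estimator of \citet{HMS}.
\end{remm}

\section*{Appendix: Proofs of Lemmas \ref{lem:mix}, \ref{lem:gauss} and \ref{lem:test}}

\begin{proof}[Proof of Lemma \ref{lem:mix}]
We first fix $\alpha$ and drop it from the notation. Put
\[
B_t=\xi_t(u_tv_t^\top+v_tu_t^\top),\qquad M_t=\sum_{s\le t}B_s,\qquad\Pi=\sum_{t\le n}B_t^2.
\]
We have $B_t^2\le2\xi_t^2P_t$, where $P_t=u_tu_t^\top+v_tv_t^\top$. Therefore
\[
y^2:=\E\|\Pi\|_2^2\le4\gamma^4\Big\|\sum_tP_t\Big\|_2^2\le8\gamma^4n\beta.
\]
Next we bound $x^2:=\E\|M_n\|_4^4$ by $Cy^2$. This is the case $p=4$ of the martingale inequality of \citet{PX}, and it has a short proof. Write $M_n^2=\Pi+K+K^\top$ with $K=\sum_tM_{t-1}B_t$. Since $M_{t-1}^2\le2M_t^2+2B_t^2$ and $M_t^2\le\E[M_n^2\mid\F_t]$,
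\[
\E\|K\|_2^2=\sum_t\E\tr(M_{t-1}^2B_t^2)\le2\,\E\tr(M_n^2\Pi)+2y^2\le2xy+2y^2.
\]
So $x\le y+2\sqrt{2xy+2y^2}$, which implies $x\le11y$.

For a symmetric matrix $B$, we have $(u_t^\top Bv_t)^4\le(v_t^\top B^2v_t)^2\le v_t^\top B^4v_t$. By the Cauchy--Schwarz inequality,
\[
\sum_t\E\big[(\tr B_tB)^2\mid\F_{t-1}\big]\le\Theta_\alpha\|B\|_4^2,\qquad
\Theta_\alpha=4\Big(\beta\sum_t\E[\xi_t^2\mid\F_{t-1}]^2\Big)^{1/2},
\]
and $\E\Theta_\alpha^2\le16\gamma^4n\beta$. Also $\|B_t\|_1\le2|\xi_t|$.

We now sum over $\alpha$ with Minkowski's inequality. Let $E_t=\sum_\alpha B_t^\alpha$ be the increments of $M$, and let $\Theta=(\sum_\alpha\Theta_\alpha^{1/2})^2$. Then
\begin{equation}\label{mom}
\E\|M\|_4^4+\E\Theta^2+\sum_t\E\|E_t\|_1^4\le C\kappa^4,
\end{equation}
and, for all symmetric $B$,
\[
v(B):=\sum_t\E\big[(\tr E_tB)^2\mid\F_{t-1}\big]\le\Theta\|B\|_4^2.
\]
Define $G=\{\|M\|_4\le1/2,\ \Theta\le1,\ \max_t\|E_t\|_1\le1\}$. By \eqref{mom}, $\PP(G^c)\le C\kappa^4$.

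For all real $u$ we have $e^u\one_{\{u\le1\}}\le1+u+u^2$. So the variables $x_t=\tr(E_tB)$ satisfy
\[
\E\big[e^{x_t}\one_{\{x_t\le1\}}\mid\F_{t-1}\big]\le\exp\big(\E[x_t^2\mid\F_{t-1}]\big).
\]
If $\|B\|_\infty\le1$, all the $x_t$ are at most $1$ on $G$. Successive conditioning then gives
\begin{equation}\label{super}
\E\big[\one_G\exp\big(\tr(MB)-v(B)\big)\big]\le1.
\end{equation}

Let $(M',G')$ be a copy of $(M,G)$ independent of $\F_n$. On $G\cap G'$ we have $\|MM'\|_2\le\|M\|_4\|M'\|_4\le1/4$. Since $|\tr[(MM')^k]|\le\|MM'\|_2^k$ for $k\ge2$,
\begin{equation}\label{logdet}
-\tfrac12\log\det(I-MM')\le\tfrac12\tr(MM')+\|M\|_4^2\|M'\|_4^2.
\end{equation}
Put
\[
\mathcal E=\one_{G\cap G'}\exp\big(\tfrac12\tr(MM')-\tfrac14v(M')\big),\qquad
\Xi=(\Theta+\|M\|_4^2)\|M'\|_4^2.
\]
On $G\cap G'$ we have $v(M')\le\Xi\le1$. Given $(M',G')$, apply \eqref{super} with $B=M'/2$ and with $B=M'$. This gives $\E\mathcal E\le1$ and $\E\mathcal E^2\le C$. By independence and \eqref{mom}, $\E\Xi^2\le C\kappa^8$. Now \eqref{det} and \eqref{logdet} yield
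\[
\int\bar\LL^2dQ\le\E[\mathcal Ee^\Xi]\le\E\mathcal E+2\,\E[\mathcal E\,\Xi]\le1+C\kappa^4.
\]
Since $\int\bar\LL\,dQ=1-\PP(G^c)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
For the first statement we use an averaging device of large sieve type. Let $y\in\R^{2m}$, $a=F^\top y$ and $\hat a(x)=\sum_ra_re^{irx}$. Then
\[
y^\top Ay=\int_{-\pi}^\pi f_Y|\hat a|^2,\qquad y^\top\Lambda y=\frac2n\sum_{j\le m}\lambda_j^{-2d}|\hat a(\lambda_j)|^2.
\]
Let $P$ be a trigonometric polynomial with at most $2n$ consecutive frequencies. Grouping its coefficients modulo $n$ and using Parseval's identity gives
\[
\frac1n\sum_{j=0}^{n-1}|P(\lambda_j)|^2\le\frac1\pi\int_{-\pi}^\pi|P|^2.
\]
Apply this to $P(x)=\hat a(x)\sum_{r=1}^\ell e^{irx}$, multiply by $\ell^{2d-3}$, and sum over $\ell\le n$. The resulting weight
\[
\sum_{\ell\le n}\ell^{2d-3}\frac{\sin^2(\ell x/2)}{\sin^2(x/2)}
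\]
is at most $C|x|^{-2d}$ on $[-\pi,\pi]$. At $x=\lambda_j$, $1\le j\le m$, the terms with $\ell\le\pi/\lambda_j$ show that it is at least $c\lambda_j^{-2d}$. Since $f_Y(x)\ge c|x|^{-2d}$, we get $A\ge c\Lambda$. In particular $\|\mathcal J\|_\infty\le C$.

For the second statement, we realize $\tilde w$ with the same noise as $\zeta$:
\[
\tilde w_j=\int_{-\pi}^\pi\tilde K_j(x)\sqrt{\frac{f_Y(x)}{f_Y(\lambda_j)}}\,\mathcal B(dx),\qquad
\tilde K_j(x)=\frac1{\sqrt{2\pi n}}\sum_{r=1}^ne^{ir(\lambda_j-x)}.
\]
Since $\lambda_j\le\pi/2$, we have $|\tilde K_j-K_j|\le Cn^{-1/2}$ on $[-\pi,\pi]$. Replacing $\tilde K_j$ by $K_j$ therefore costs $C\lambda_j^{2d}/n$ in mean square. Discarding the range $|x|>\pi$ in $\zeta_j$ costs the same. By Proposition \ref{prop:spec},
\[
\left|\sqrt{\frac{f_Y(x)}{f_Y(\lambda_j)}}-\Big|\frac x{\lambda_j}\Big|^{-d}\right|
\le C\Big|\frac x{\lambda_j}\Big|^{-d}\Big(\big||x|^{2d}-\lambda_j^{2d}\big|+\lambda_j+|x-\lambda_j|\Big).
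\]
We square this and integrate against $|K_j|^2$ over $[-\pi,\pi]$, using \eqref{fejer}, \eqref{Lj} and
\[
\int_\R|u|^{-2d}\frac{(|u|^{2d}-1)^2}{(u-1)^2}du<\infty.
\]
This gives
\begin{equation}\label{L2}
\E|\tilde w-\zeta|^2\le C\sum_{j\le m}\Big(\frac{\lambda_j^{4d}}j+\lambda_j^2+\frac{\lambda_j^{2d}}n\Big)\le C(N^{-4d}+\eps^2).
\end{equation}
It remains to apply \eqref{couple} to $\mathcal J\tilde w$ and $\mathcal J\zeta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
Fix a smooth function $\phi$ that is positive on $(1/4,1)$ and zero elsewhere. For $1\le\nu\le m$, let $r_\nu=n/2+\nu N/4$ and
\[
a_\nu(r)=\frac1m\sum_{j=1}^m\phi\Big(\frac j{m+1}\Big)\cos\big(\lambda_j(r-r_\nu)\big),\qquad
\chi_\nu(r)=\Big(1+\frac{|r-r_\nu|}N\Big)^{-2}.
\]
Then $cN\le|a_\nu|^2\le CN$. For $1\le r\le n$, the distance from $r-r_\nu$ to $n\mathbb Z$ is at least $|r-r_\nu|/3$. Poisson summation therefore gives $|a_\nu(r)|\le C\chi_\nu(r)^2$. We also note that
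\begin{equation}\label{overlap}
\sum_r\chi_\nu(r)\chi_{\nu'}(r)\le CN(1+|\nu-\nu'|)^{-2}.
\end{equation}

Any linear combination $a$ of the $a_\nu$ lies in the span of the rows of $F$ with $j>m/4$. For $|x|\le\lambda_m/8$, the Fourier transform of each such row is $O(N/\sqrt n)$, so $|\hat a(x)|^2\le CN|a|^2$. Splitting $\int f_Y|\hat a|^2$ at $|x|=\lambda_m/8$ gives $a^\top\Sigma a\le CN^{2d}|a|^2$. Lemma \ref{lem:gauss} gives $a^\top\Sigma a\ge cN^{2d}|a|^2$. Thus $s_\nu^2=a_\nu^\top\Sigma a_\nu$ is of exact order $N^{1+2d}$.

Define the unit vectors $z_\nu=A^{1/2}Fa_\nu/s_\nu$, so that $H^\top z_\nu=a_\nu/s_\nu$. For $y\in\R^m$, \eqref{overlap} gives
\[
\Big|\sum_\nu y_\nu z_\nu\Big|^2\le CN^{2d}\Big|\sum_\nu y_\nu a_\nu/s_\nu\Big|^2\le C|y|^2.
\]
Hence $\sum z_\nu z_\nu^\top\le CI$.

By \eqref{mart},
\[
e_\nu:=z_\nu^\top(M+R)z_\nu=\frac2{s_\nu^2}\sum_{t=1}^n\ \sum_{r<t\le s}a_\nu(r)a_\nu(s)D_t(r,s).
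\]
We compare $e_\nu$ with the linear form
\[
e_\nu^*=\sum_{t=1}^nc_{\nu,t}(\Delta_t-\mu),\qquad
c_{\nu,t}=\frac2{s_\nu^2}\sum_{r<t\le s}a_\nu(r)a_\nu(s)\dot\sigma(s-r).
\]
If $r<t\le s$, one of $r,s$ is at least as far from $r_\nu$ as $t$ is. So $|a_\nu(r)a_\nu(s)|\le C\chi_\nu(t)\chi_\nu(r)\chi_\nu(s)$. For $\vartheta\in\{d/2,d\}$ we also have $\sum_r\chi_\nu(r)(1+|t-r|)^{\vartheta-1}\le CN^\vartheta$. Therefore
\begin{equation}\label{sum}
\sum_{r<t\le s}|a_\nu(r)a_\nu(s)|(t-r)^{\vartheta-1}(s-t+1)^{d-1}\le CN^{\vartheta+d}\chi_\nu(t).
\end{equation}
We use \eqref{sum} first with $\vartheta=d$ and $|\dot\sigma(h)|\le Ch^{2d-2}$. We then use it with $\vartheta=d/2$, Lemma \ref{lem:D}(c) and the orthogonality of martingale differences. This gives
\begin{equation}\label{lin}
|c_{\nu,t}|\le C\chi_\nu(t)/N,\qquad\E(e_\nu-e_\nu^*)^2\le CN^{-1-d}.
\end{equation}

Next, $N\to\infty$, and $\sum_{r,s}|a_\nu(r)a_\nu(s)|(1+|r-s|)^{2d-1}\le Cs_\nu^2$. Each fixed lag $r-s$ contributes only $O(N)=o(s_\nu^2)$ to this sum. So \eqref{scale} gives, uniformly in $\nu$ and $m$,
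\[
\sum_tc_{\nu,t}=\frac1{s_\nu^2}\sum_{r\ne s}a_\nu(r)a_\nu(s)\,|s-r|\,\dot\sigma(|s-r|)\longrightarrow\frac{2d-1}\mu\ne0.
\]
By \eqref{lin}, it follows that $\sum_{|t-r_\nu|\le KN}|c_{\nu,t}|\ge c$ for a large constant $K$. Hence $\sum_tc_{\nu,t}^2\ge c/N$.

Let $S^*=\sum_\nu(e_\nu^*)^2$. Since $\var\Delta_1>0$, we have $\E S^*\ge cm/N$. Moreover $S^*$ is a quadratic form in centred i.i.d. variables with four moments. By \eqref{lin} and \eqref{overlap},
\[
\var(S^*)\le C\sum_{\nu,\nu'}\Big(\sum_tc_{\nu,t}c_{\nu',t}\Big)^2\le Cm/N^2.
\]
Cantelli's inequality gives $\PP(S^*\ge\E S^*/2)\ge m/(m+C)$. Finally, by \eqref{lin}, Lemma \ref{lem:dec} and $S(R)\le C\|R\|_2^2$,
\[
\E\Big[\sum_\nu(e_\nu-e_\nu^*)^2+S(R)\Big]\le CN^{-d}\,\frac mN.
\]
So the bracket is at most $\E S^*/100$ outside an event of probability at most $CN^{-d}$. The triangle inequality in $\R^m$ completes the proof.
\end{proof}

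\end{document}
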